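# A Short Proof for Eight Maximal Tractable Subclasses of Allen's Algebra with Metric Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Drakengren and Jonsson found eight subclasses of Allen's interval algebra that are maximal tractable (assuming P ≠ NP). Four of them stay tractable when Horn disjunctive linear relations (Horn DLRs) are imposed on the starting points of intervals, and the other four when these are imposed on the ending points. We give a short proof of this theorem. For tractability, each interval constraint is replaced by two Horn DLRs. For maximality, one reduction from Betweenness covers every proper extension of the classes. Neither a computer search nor a classification theorem is used.

## 1. Introduction

Allen's interval algebra (Allen, 1983) is a standard language for qualitative information about time. Its satisfiability problem is NP-complete (Vilain et al., 1989), which has led to the study of its maximal tractable subclasses, beginning with the ORD-Horn algebra (Nebel and Bürckert, 1995). Drakengren and Jonsson (1997) found eight such subclasses that also admit metric information, in the form of Horn DLRs on starting points alone or on ending points alone.

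Their tractability proof uses repeated calls to a Horn-DLR solver to find the starting points that must coincide. It then develops a theory of *almost convex* sets to show that all other pairs can be separated simultaneously, and passes through *definite* and *locally satisfiable* instances to construct a model. Maximality is checked by a program, which computes closures of extensions and finds in each one of three NP-complete classes due to Nebel and Bürckert (1995) and Golumbic and Shamir (1993).

The closest later work is that of Krokhin et al. (2003), who prove by hand that every subclass not contained in one of eighteen previously known tractable algebras is NP-complete. This yields maximality without a computer, as a consequence of a fifty-page classification. Bodirsky et al. (2022) give short proofs for languages containing suitable basic relations, but these rest on the classification of temporal constraint languages by Bodirsky and Kára (2010).

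This paper proves both halves of the theorem directly. First, we observe that coinciding starting points need not be found at all. The requirement "if these two intervals start together, then their ending points compare in this way" is itself a Horn DLR, so one call to the solver suffices, and the intermediate theory disappears. Second, we show that *any* relation outside one of the starting point classes lets us compare ending points. A single small gadget then gives NP-hardness.

The proof relies on two published results: Horn DLRs are tractable, and Betweenness is NP-complete. The former is also assumed in the original proof. Several ideas are borrowed. The induced point relations, and the idea of keeping the starting points while choosing new ending points, come from Drakengren and Jonsson (1997). Horn clauses over endpoints go back to Nebel and Bürckert (1995). The description of the classes by implications is that of Krokhin et al. (2003), who also use Betweenness as a source of hardness.

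Sections 2 and 3 define the problems and present the algorithm, and Section 4 defines the classes and states the theorem. Tractability is proved in Section 5 and maximality in Section 6. Sections 7 and 8 contain a discussion and conclusions.

## 2. Allen's Interval Algebra

An *interval* is a pair $x=\langle x^-,x^+\rangle$ of reals with $x^-<x^+$. Two intervals $x,y$ stand in exactly one of thirteen *basic relations*. Table 1 lists eight of them, and the others are the converses of the first five.

| Starting points | Relation of $x$ to $y$ | Position of $x^+$ |
|---|---|---|
| $x^-<y^-$ | $\prec$ (before) | $x^+<y^-$ |
| $x^-<y^-$ | $\mathsf m$ (meets) | $x^+=y^-$ |
| $x^-<y^-$ | $\mathsf o$ (overlaps) | $y^-<x^+<y^+$ |
| $x^-<y^-$ | $\mathsf f^\smile$ (finished by) | $x^+=y^+$ |
| $x^-<y^-$ | $\mathsf d^\smile$ (includes) | $x^+>y^+$ |
| $x^-=y^-$ | $\mathsf s$ (starts) | $x^+<y^+$ |
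| $x^-=y^-$ | $\equiv$ (equals) | $x^+=y^+$ |
| $x^-=y^-$ | $\mathsf s^\smile$ (started by) | $x^+>y^+$ |

Table 1: The basic relations with $x^-\le y^-$.

An *interval relation* is a set of basic relations, written in parentheses and read as a disjunction. Let $\mathcal A$ be the set of all interval relations, and write $r^\smile$ for the converse of $r$. Comparing starting points divides the basic relations into three blocks:

$$r_<=(\prec\ \mathsf m\ \mathsf o\ \mathsf f^\smile\ \mathsf d^\smile),\qquad r_==(\mathsf s\ \equiv\ \mathsf s^\smile),\qquad r_>=(r_<)^\smile .$$

The *composition* $r\circ r'$ consists of the basic relations that can hold between $x$ and $z$ when $x\,r\,y$ and $y\,r'\,z$. An *algebra* is a subset of $\mathcal A$ closed under converse, intersection and composition.

**Definition 2.1 ($\mathit{ISAT}(\mathcal I)$)**
For $\mathcal I\subseteq\mathcal A$, an instance of $\mathit{ISAT}(\mathcal I)$ consists of a finite set $V$ of variables and a set $E\subseteq V\times\mathcal I\times V$ of constraints. The question is whether it has a *model*, that is, an assignment of intervals to the variables with $u\,r\,v$ for all $\langle u,r,v\rangle\in E$. □

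This problem is in NP, since the order of the endpoints serves as a certificate.

## 3. Metric Time and Horn DLRs

**Definition 3.1 (Horn DLR)**
A *linear relation* compares two linear polynomials with rational coefficients by one of $<,\le,=,\ne,\ge,>$. A *DLR* is a finite disjunction of linear relations. It is *Horn* if at most one disjunct uses a symbol other than $\ne$. □

**Proposition 3.2** Satisfiability over $\mathbb R$ of a finite set of Horn DLRs is decidable in polynomial time.

**Proof:** This is due to Jonsson and Bäckström (1996) and, independently, Koubarakis (1996). □

**Definition 3.3 ($M_s\text{-}\mathit{ISAT}(\mathcal I)$, $M_e\text{-}\mathit{ISAT}(\mathcal I)$)**
An instance of $M_s\text{-}\mathit{ISAT}(\mathcal I)$ is a triple $Q=\langle V,E,H\rangle$, where $\langle V,E\rangle$ is an instance of $\mathit{ISAT}(\mathcal I)$ and $H$ is a finite set of Horn DLRs over the starting points $v^-$, $v\in V$. The question is whether some model of $\langle V,E\rangle$ satisfies $H$. The problem $M_e\text{-}\mathit{ISAT}(\mathcal I)$ has ending points in place of starting points. □

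**Definition 3.4 ($\mathit{sprel}(r)$, $\mathit{eprel}(r)$)**
For $r\in\mathcal A$, let $\mathit{sprel}(r)\subseteq\{<,=,>\}$ be the set of comparisons that can hold between $x^-$ and $y^-$ when $x\,r\,y$. Define $\mathit{eprel}(r)$ likewise for $x^+$ and $y^+$. □

For any $\rho\subseteq\{<,=,>\}$, read as a disjunction, $\alpha\,\rho\,\beta$ is a single linear relation. (Use $\alpha=\alpha$ for the full set and $\alpha<\alpha$ for the empty set.) The following algorithm therefore produces only Horn DLRs, and it runs in polynomial time by Proposition 3.2.

**Algorithm 3.5 ($M_s\text{-}\mathit{ISAT}(\mathcal I)$)**
On input $Q=\langle V,E,H\rangle$, let $\Phi(Q)$ consist of $H$ and, for each $\langle u,r,v\rangle\in E$, the two formulae

$$u^-\ \mathit{sprel}(r)\ v^-, \tag{1}$$

$$(u^-\ne v^-)\ \vee\ (u^+\ \mathit{eprel}(r\cap r_=)\ v^+). \tag{2}$$

Accept iff $\Phi(Q)$ is satisfiable. □

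In $\Phi(Q)$, the symbols $v^-$ and $v^+$ are just real variables. We do not even require $v^-<v^+$.

## 4. The Eight Algebras

**Definition 4.1 (The subclasses $\mathcal S_b$ and $\mathcal E_b$)**
For $b\in\{\prec,\mathsf o,\mathsf f^\smile,\mathsf d^\smile\}$, let $\mathcal S_b$ be the set of $r\in\mathcal A$ that satisfy the following conditions.

- **(A)** If $r\cap r_<\ne\emptyset$ then $b\in r$, and if $r\cap r_>\ne\emptyset$ then $b^\smile\in r$.
- **(B)** (Imposed only for $b=\mathsf f^\smile$.) If $r\cap r_=\ne\emptyset$ then $r$ contains $\equiv$.

Let $\mathcal E_b$ be the image of $\mathcal S_b$ under the time reversal $\langle x^-,x^+\rangle\mapsto\langle -x^+,-x^-\rangle$. □

These are the classes of Drakengren and Jonsson (1997), under the following names.

| $b$ | $\prec$ | $\mathsf o$ | $\mathsf d^\smile$ | $\mathsf f^\smile$ |
|---|---|---|---|---|
| $\mathcal S_b$ | $S(\succ)$ | $S(\mathsf o^\smile)$ | $S(\mathsf d)$ | $S^*$ |
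| $\mathcal E_b$ | $E(\prec)$ | $E(\mathsf o)$ | $E(\mathsf d)$ | $E^*$ |

Indeed, the four alternatives in their Definition 4.1 spell out (A) according to which of $r_<$ and $r_>$ intersect $r$. The eight alternatives in their Definition 4.2 do the same for (A) and (B), using all three blocks.

**Theorem 4.2 (Drakengren and Jonsson, 1997)** Let $b\in\{\prec,\mathsf o,\mathsf f^\smile,\mathsf d^\smile\}$.

1. $M_s\text{-}\mathit{ISAT}(\mathcal S_b)$ and $M_e\text{-}\mathit{ISAT}(\mathcal E_b)$ are solvable in polynomial time.
2. $\mathcal S_b$ and $\mathcal E_b$ are algebras.
3. If $\mathcal I$ is $\mathcal S_b$ or $\mathcal E_b$, and $r\in\mathcal A\setminus\mathcal I$, then $\mathit{ISAT}(\mathcal I\cup\{r\})$ is NP-complete.

In particular, all eight algebras are maximal tractable unless P = NP.

Time reversal turns Horn DLRs on ending points into Horn DLRs on starting points, so it suffices to treat $\mathcal S_b$. The three parts are proved as Theorem 5.2, Corollary 5.3 and Theorem 6.4. We fix $b$ from now on.

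## 5. Correctness of the Algorithm

The construction of models is contained in one lemma.

**Lemma 5.1** Let $V$ be finite, and let $p_v,q_v$ be arbitrary reals for $v\in V$. There are intervals $I_v$ with $I_v^-=p_v$ such that, for all $u,v\in V$:

1. if $p_u<p_v$, then $I_u\,b\,I_v$;
2. if $p_u=p_v$ and $b\ne\mathsf f^\smile$, then $I_u^+$ compares with $I_v^+$ as $q_u$ does with $q_v$;
3. if $p_u=p_v$ and $b=\mathsf f^\smile$, then $I_u=I_v$.

**Proof:** Only the order of the $q_v$ matters, so we may assume that they are positive and smaller than every positive difference between two of the $p_v$. Choose $K$ greater than all $|p_v|$, and set

$$I_v^+=\begin{cases}p_v+q_v&\text{if } b \text{ is } \prec,\\ 2K+p_v+q_v&\text{if } b \text{ is } \mathsf o,\\ 2K&\text{if } b \text{ is } \mathsf f^\smile,\\ 2K-p_v+q_v&\text{if } b \text{ is } \mathsf d^\smile.\end{cases}$$

Then $I_v^+>p_v$, and claims 2 and 3 are immediate. Let $p_u<p_v$. In the first case, $I_u^+=p_u+q_u<p_v$, so $I_u\prec I_v$. In the other three cases, every ending point exceeds every starting point, and $I_u^+$ is respectively less than, equal to and greater than $I_v^+$. By Table 1, the relations are $\mathsf o$, $\mathsf f^\smile$ and $\mathsf d^\smile$. □

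**Theorem 5.2** An instance $Q$ of $M_s\text{-}\mathit{ISAT}(\mathcal S_b)$ is satisfiable iff $\Phi(Q)$ is. Thus Algorithm 3.5 solves this problem in polynomial time.

**Proof:** The endpoints of a model of $Q$ satisfy $\Phi(Q)$ by Definition 3.4.

Conversely, let $v^-=p_v$, $v^+=q_v$ be a solution of $\Phi(Q)$, and take the intervals of Lemma 5.1. They satisfy $H$, since the starting points are unchanged. Consider $\langle u,r,v\rangle\in E$.

If $p_u<p_v$, then $r$ intersects $r_<$ by (1). So $b\in r$ by (A), and $I_u\,b\,I_v$ holds. The case $p_u>p_v$ is the same, with $r_>$ and $b^\smile$.

If $p_u=p_v$, then by (2), $r$ contains the member of $r_=$ that corresponds to the comparison of $q_u$ with $q_v$. For $b\ne\mathsf f^\smile$, this is the relation between $I_u$ and $I_v$. For $b=\mathsf f^\smile$, we have $I_u=I_v$, and $r$ contains $\equiv$ by (B). □

**Corollary 5.3** $\mathcal S_b$ is an algebra.

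**Proof:** Converse and intersection clearly preserve (A) and (B). Let $r,r'\in\mathcal S_b$, and take any model of $x\,r\,y$, $y\,r'\,z$. The preceding proof turns it into a model with the same starting points and the properties of Lemma 5.1. If the relation between $x$ and $z$ was in $r_<$ or $r_>$, it is now $b$ or $b^\smile$, respectively. If it was in $r_=$ and $b=\mathsf f^\smile$, it is now $\equiv$. Hence $r\circ r'\in\mathcal S_b$. □

## 6. Maximality of the Algebras

We reduce from the following ordering problem, one of the family studied by Guttmann and Maucher (2006).

**Proposition 6.1** Given a finite set $X$ and a set $F$ of triples of distinct elements of $X$, it is NP-hard to decide whether some linear order of $X$ *avoids* $F$, meaning that no $(x,y,z)\in F$ has $x<y<z$.

**Proof:** Betweenness asks for a linear order in which each given triple $(x,y,z)$ of distinct elements satisfies $x<y<z$ or $z<y<x$. It is NP-complete (Opatrny, 1979). For each given triple, put its other four arrangements into $F$. □

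Say that a class *expresses* a relation $c$ if $x\,c\,y$ is equivalent to a finite conjunction of constraints from the class, possibly with existentially quantified auxiliary variables. Such a relation may be used freely in a reduction, by substituting the conjunction with fresh auxiliary variables.

**Lemma 6.2** If $r\notin\mathcal S_b$, then $\mathcal S_b\cup\{r\}$ expresses a basic relation $c\in r_<$ other than $b$.

**Proof:** We may replace $r$ by $r^\smile$, since this only exchanges the arguments.

If $r$ violates (A), we may thus assume that $r$ contains some $c\in r_<$ but not $b$. Then $(c)=r\cap(b\ c)$, and $(b\ c)\in\mathcal S_b$.

Otherwise $b=\mathsf f^\smile$ and $r$ violates (B), so we may assume that $r$ contains $\mathsf s$ but not $\equiv$. Then $(\mathsf s)=r\cap(\equiv\ \mathsf s)$, and $(\equiv\ \mathsf s)\in\mathcal S_b$. Take $c=\mathsf d^\smile$: we have $x\,\mathsf d^\smile\,y$ iff there is a $t$ with $x\,\mathsf f^\smile\,t$ and $y\,\mathsf s\,t$, namely $t=\langle y^-,x^+\rangle$. □

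The next lemma shows that it does not matter which $c$ was obtained. Any two members of $r_<$ allow us to compare ending points.

**Lemma 6.3** Let $a$ come before $a'$ in the list $\prec,\mathsf m,\mathsf o,\mathsf f^\smile,\mathsf d^\smile$, and let $x,y$ be intervals. If some interval $t$ satisfies

$$x\,a\,t\quad\text{and}\quad y\,a'\,t, \tag{3}$$

then $x^+<y^+$. Conversely, such a $t$ exists whenever $\max(x^-,y^-)<x^+<y^+$.

**Proof:** An interval $t$ cuts the line into five consecutive parts,

$$(-\infty,t^-),\quad\{t^-\},\quad(t^-,t^+),\quad\{t^+\},\quad(t^+,\infty).$$

Put $\mu=\max(x^-,y^-)$. By Table 1, (3) says exactly that $t^->\mu$ and that $x^+$ and $y^+$ lie in the parts corresponding to $a$ and $a'$. This gives the first claim.

For the converse, take any interval $t_0$ with $t_0^->\mu$, and choose points $\alpha<\beta$ greater than $\mu$ in its two prescribed parts. Some increasing bijection of $(\mu,\infty)$ onto itself sends $\alpha$ to $x^+$ and $\beta$ to $y^+$. Let $t$ be the image of $t_0$. □

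**Theorem 6.4** If $r\in\mathcal A\setminus\mathcal S_b$, then $\mathit{ISAT}(\mathcal S_b\cup\{r\})$ is NP-complete.

**Proof:** Put $\sigma=-1$ if $b=\mathsf d^\smile$ and $\sigma=1$ otherwise, and write $x^*=\sigma x^+$. Define the relation $T$ by

$$x\,T\,y\iff x^-<y^-\ \text{ and }\ x^*\le y^*,$$

and let $C=T\cup T^\smile$. Explicitly, $T$ is $(\prec\ \mathsf m\ \mathsf o\ \mathsf f^\smile)$ for $\sigma=1$ and $(\mathsf f^\smile\ \mathsf d^\smile)$ for $\sigma=-1$. Since $b\in T\subseteq r_<$, both $C$ and $r_<$ belong to $\mathcal S_b$.

Take $c$ from Lemma 6.2, and apply Lemma 6.3 with $\{a,a'\}=\{b,c\}$, noting that $(b)\in\mathcal S_b$. Let $x\lhd y$ abbreviate the constraints (3) with a fresh variable $t$, where $x$ and $y$ are exchanged if $\sigma=-1$. Then $x\lhd y$ forces $x^*<y^*$. Conversely, it can be satisfied whenever $x^*<y^*$ and both starting points precede both ending points.

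Given $X$ and $F$ as in Proposition 6.1, make the elements of $X$ interval variables, and impose $x\,C\,y$ for all distinct $x,y\in X$. For each $(x,y,z)\in F$, add a fresh variable $w$ and the constraints

$$w\,r_<\,x,\qquad w\,C\,y,\qquad z\lhd w. \tag{4}$$

This takes polynomial time.

Suppose that the instance has a model. The elements of $X$ have distinct starting points, and we order $X$ by these. If $(x,y,z)\in F$ had $x^-<y^-<z^-$, then its variable $w$ would satisfy $w^-<y^-<z^-$. The constraints $w\,C\,y$ and $y\,C\,z$ would give $w^*\le y^*\le z^*$, contradicting $z\lhd w$. So the order avoids $F$.

Suppose instead that some order avoids $F$, and use it to identify $X$ with $\{1,\dots,n\}$. For reals $i,j\in[0,n+1]$, let

$$J(i,j)=\langle i,\ 2n+3+\sigma j\rangle .$$

Among these intervals, every starting point precedes every ending point, and $J(i,j)^*$ equals $j$ plus a constant. Assign $J(x,x)$ to each $x\in X$. This satisfies the constraints $C$ within $X$. Each $(x,y,z)\in F$ has $y<x$ or $z<y$, and we set

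$$w=\begin{cases}J(y+\tfrac12,\ n+1)&\text{if } y<x,\\ J(0,\ y)&\text{otherwise.}\end{cases}$$

In both cases $w^-<x^-$ and $z^*<w^*$. Moreover, $y\,T\,w$ holds in the first case and $w\,T\,y$ in the second. Hence the constraints (4) can be satisfied. No auxiliary variable is shared between triples, so the instance has a model. □

This completes the proof of Theorem 4.2.

## 7. Discussion

Two further results of Drakengren and Jonsson (1997) follow from the same translation.

Their Theorems 4.11 and 4.12 say that local satisfiability implies satisfiability, for instances whose metric part concerns only starting points, includes the formulae (1), and specifies $u^-=v^-$ or $u^-\ne v^-$ for each constraint. A locally satisfying assignment is one that satisfies this metric part and the constraints with $u^-=v^-$. Such an assignment solves $\Phi(Q)$, so Theorem 5.2 gives a model.

Their Corollary 5.13 gives a quadratic bound when $H$ contains only comparisons between two starting points. In that case $\Phi(Q)$ can be decided in time $O(|V|+|E|+|H|)$ by the usual method for point constraints (van Beek, 1992). Write a set of comparisons using $\le$ and $\ne$, and give each variable the position of its strongly connected component in a topological order of the $\le$-graph (Tarjan, 1972). This satisfies every $\le$ and equates only variables that are equal in all solutions, so it is a solution if one exists. Apply the method to $H$ and the formulae (1). If it succeeds, the formulae (2) whose first disjunct fails leave comparisons between ending points that every solution of $\Phi(Q)$ must satisfy. A second application decides these.

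Our argument does not show that the known list of maximal tractable subclasses is complete. That stronger statement is the theorem of Krokhin et al. (2003).

## 8. Conclusions

Both halves of the theorem come from the five relations in the block $r_<$. The class $\mathcal S_b$ can insist on only one of them, and ending points can always be chosen to realise that one. What is left of each constraint is a pair of Horn DLRs. Any larger class can insist on a second member of the block, and two members suffice to compare ending points and encode Betweenness.
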